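\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\col}{\operatorname{col}}
\newcommand{\blkdiag}{\operatorname{blkdiag}}

\title{A Short Proof of $\epsilon$-Nash Equilibrium Seeking by\\
Data-Driven Spiking Control on Acyclic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Wang, Xiao, Wei,
Xin, You and Wang on quadratic games played by linear agents over an acyclic
graph. Each agent has an internal model of its disturbance, and its gain comes
from a feasible linear matrix inequality built from data with bounded noise.
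The theorem states that when leaky integrate-and-fire units encode this
feedback, the closed loop is forward complete and Zeno-free, and the outputs
eventually form an $\epsilon$-Nash equilibrium (NE) for every $\epsilon$ above
a finite threshold. We compare each agent with an analogue copy whose neighbors
are frozen at the NE. The copies are decoupled, and their convergence follows by
differentiating their equations. This removes the regulator equations and the
solvability theory behind them. The comparison also covers reset-coupled units
that start at zero and have, within each agent, a common leakage rate and
nonzero, positively spanning impulse directions. For these units we prove that
cascades terminate and that events do not accumulate, two properties that the
original result assumes.
\end{abstract}

\section{Introduction}

In a network game with dynamic players, each decision is the output of a plant,
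and feedback must bring these outputs to a Nash equilibrium (NE). For quadratic
costs and linear plants, \citet{guo} treated this task as output regulation of
the pseudo-gradient, and \citet{wangrobust} computed regulator gains from noisy
data. \citet{wang} then implemented such gains with the fixed-weight spikes of
leaky integrate-and-fire (LIF) units. Their main result, Theorem~3.1, concerns
acyclic graphs and non-interacting units. It turns feasibility of a local
data-based linear matrix inequality (LMI) into forward completeness,
Zeno-freeness and an eventual $\epsilon$-NE. Their Theorem~4.1 is the
counterpart for units with coupled resets. We know of no other proof of either
theorem.

The first difficulty in their proof is regulation. The disturbances may grow
without bound, and each agent models only its own. The proof therefore needs a
steady state of the whole analogue network, given by a solution of two matrix
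regulator equations. Its existence is imported from
\citet[Theorem~1.9]{huang} and from the argument of \citet[Theorem~1]{guo},
which in turn invokes \citet[Lemma~1.27]{huang}.

The second difficulty is the impulsive input. Following \citet{eilers}, the
proof adds a multiple of the neuronal state to the plant state so that their
jumps cancel. It then uses an inter-event-time lemma and a Lyapunov estimate
for the network. Coupled resets require a further boundedness lemma, and
termination of cascades and nonaccumulation of events are assumed. Bounds on
the distance between spiking and analogue trajectories are also available
\citep{petri,eilerspfister}, but they do not address the first difficulty.

This paper avoids solving for the analogue network. We freeze the neighbors of
each agent at the NE and use the resulting isolated agents as the reference.
Each of them sees only signals that its own internal model annihilates, so one
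application of the annihilating differential operator shows that its output
converges. The neglected coupling then tends to zero and has no effect on the
ultimate bound.

The contributions are the following.
\begin{enumerate}
\item We prove Theorem~3.1 of \citet{wang} in full from one elementary
comparison lemma. The proof uses no regulator equations, no network Lyapunov
function and no inter-event-time estimate. Its only tools are the companion
form of a controllable pair, the Lyapunov test for a Hurwitz matrix, and
variation of constants.
\item We deduce their Theorem~4.1 from the same lemma. Their conditions on
directions, leakage and initialization are kept, while the finite-cascade and
nonaccumulation hypotheses become conclusions.
\end{enumerate}

The simplification comes from the choice of reference, and the other devices
are known. Applying an annihilator to the state equation is the classical
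error-space treatment of servomechanisms \citep{franklin}; see also
\citet{davison}. Jump cancellation is taken from \citet{eilers}, and
\citet[Theorem~1]{eilerspfister} combine it with the subtraction of an analogue
trajectory. The LMI is of the type studied by \citet{bisoffi}. We keep the
short arguments of \citet{wang} that lead from the LMI to stability and from
the pseudo-gradient to the costs. For coupled units, we use two ideas from
spike coding: a spike reduces the squared coding error \citep{boerlin}, and the
thresholds confine that error to a polytope \citep{calaim}.

Section~\ref{sec:setup} describes the closed loop. Sections~\ref{sec:main}
and~\ref{sec:connected} treat non-interacting and connected units.
Section~\ref{sec:example} specializes the estimates to an example, and
Section~\ref{sec:end} concludes.

\emph{Notation.} Norms are Euclidean, vector inequalities are componentwise,
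and $\partial:=d/dt$. A signal without an agent index is the stack of the local
signals. Trajectories are right-continuous, and equations containing spike
trains hold in the sense of distributions. A solution is Zeno-free if it has
finitely many spikes in every bounded time interval.

\section{Problem Formulation and Controller Structure}\label{sec:setup}

We recall the closed loop of \citet{wang}, listing only the assumptions that
the proofs use.

\subsection{Network Game and Approximate Equilibrium}

Agent $i\in\{1,\dots,N\}$ has in-neighbor set $\mathcal N_i$, dynamics
\[
\dot x_i=A_ix_i+B_iu_i+W_i\omega_i,\qquad y_i=C_ix_i,\qquad
\dot\omega_i=E_i\omega_i,
\]
with $u_i\in\mathbb R^{m_i}$ and $y_i\in\mathbb R^{p_i}$, and cost
\[
J_i=y_i^\top R_{ii}y_i+Q_{ii}y_i+\sum_{j\in\mathcal N_i}y_i^\top R_{ij}y_j,
\qquad S_i:=R_{ii}+R_{ii}^\top\succ0 .
\]

\begin{assumption}\label{ass:graph}
The directed communication graph is acyclic.
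\end{assumption}

Number the agents in topological order. The pseudo-gradient
$F(y):=\col(e_1,\dots,e_N)$, where $e_i:=\nabla_{y_i}J_i$, is affine. Its
linear part $\widetilde R$ is block lower triangular with diagonal blocks
$S_i$, hence invertible. Thus $F$ has a unique zero $y^\star$, the NE, and
\begin{equation}\label{eq:F}
F(y)=\widetilde R(y-y^\star),\qquad
e_i=S_i(y_i-y_i^\star)+\sum_{j\in\mathcal N_i}R_{ij}(y_j-y_j^\star).
\end{equation}

A profile is an \emph{$\epsilon$-NE} if no agent can lower its cost by more
than $\epsilon$ by changing only its own decision. Let
$\underline\alpha:=\min_i\lambda_{\min}(S_i)$. Replacing $y_i$ by $y_i+h$
changes $J_i$ by
$e_i^\top h+\frac12h^\top S_ih\ge-\|e_i\|^2/(2\underline\alpha)$. Therefore
\begin{equation}\label{eq:regret}
\|F(y)\|^2\le2\underline\alpha\,\epsilon
\quad\Longrightarrow\quad y\text{ is an $\epsilon$-NE}.
\end{equation}

\subsection{Internal Models and Augmented Dynamics}

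Agent $i$ runs the compensator $\dot\zeta_i=\Pi_i\zeta_i+\widehat\Pi_ie_i$.

\begin{assumption}\label{ass:im}
The pair $(\Pi_i,\widehat\Pi_i)$ is a $p_i$-copy internal model of
$\bar E_i:=\blkdiag(E_i,0)$; cf.\ \citet[Definition~2]{guo}. That is, in
suitable coordinates each entry $e_{i,k}$ drives its own controllable
single-input subsystem of the compensator, whose characteristic polynomial
$\phi_{i,k}$ satisfies $\phi_{i,k}(\bar E_i)=0$.
\end{assumption}

Put that subsystem in companion form and call its first state $\psi_{i,k}$.
This is a fixed linear function of $\zeta_i$. For any smooth input $e_i$, the
companion equations read
\begin{equation}\label{eq:companion}
\phi_{i,k}(\partial)\,\psi_{i,k}=e_{i,k}.
\end{equation}
Since $\phi_{i,k}(\bar E_i)=0$, the operator $\phi_{i,k}(\partial)$ annihilates
$\omega_i$ and all constants.

Set $\eta_i:=\col(x_i,\zeta_i)$ and
\[
A_{\eta i}:=\begin{bmatrix}A_i&0\\ \widehat\Pi_iS_iC_i&\Pi_i\end{bmatrix},\quad
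B_{\eta i}:=\begin{bmatrix}B_i\\0\end{bmatrix},\quad
w_i:=\begin{bmatrix}W_i\omega_i\\-\widehat\Pi_iS_iy_i^\star\end{bmatrix},\quad
G_{ij}:=\begin{bmatrix}0\\ \widehat\Pi_iR_{ij}\end{bmatrix},
\]
with $G_{ij}:=0$ for $j\notin\mathcal N_i$. By \eqref{eq:F}, the network obeys
\begin{equation}\label{eq:network}
\dot\eta=A\eta+Bu+w+G(y-y^\star),\qquad y=C\eta .
\end{equation}
Here $A$, $B$ and $C$ are block diagonal with blocks $A_{\eta i}$, $B_{\eta i}$
and $[\,C_i\ \ 0\,]$, and $G=[G_{ij}]$ is strictly block lower triangular.

\subsection{Local Data and Feedback Gains}

An offline experiment gives agent $i$ a matrix $Z_i$ of samples of
$\col(\eta_i,u_i)$ and a matrix $X_i^+$ of approximate samples of $\dot\eta_i$.
With $\Gamma_i^\top:=[\,A_{\eta i}\ \ B_{\eta i}\,]$, the total error in these
data, including the disturbance, is $D_i:=X_i^+-\Gamma_i^\top Z_i$.

\begin{assumption}\label{ass:data}
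For each $i$, a matrix $\Delta_i$ is known with
$D_iD_i^\top\preceq\Delta_i\Delta_i^\top$.
\end{assumption}

The design LMI, in the unknowns $P_i=P_i^\top\succ0$ and $H_i$, is
\begin{equation}\label{eq:lmi}
\begin{bmatrix}
\Delta_i\Delta_i^\top-X_i^+X_i^{+\top}&-X_i^+Z_i^\top-\Upsilon_i^\top\\
-Z_iX_i^{+\top}-\Upsilon_i&-Z_iZ_i^\top
\end{bmatrix}\prec0,\qquad
\Upsilon_i:=\begin{bmatrix}P_i\\H_i\end{bmatrix}.
\end{equation}
This is inequality (37) of \citet{wang} with its blocks written out. Given
solutions, put $K_i:=H_iP_i^{-1}$ and $K:=\blkdiag(K_1,\dots,K_N)$.

\subsection{Spiking Input}

Unit $p$ of agent $i$ emits a train $s_{i,p}$ of unit Dirac impulses, which
acts along a fixed direction $\mu_{i,p}$. Each agent has finitely many units.
If $M_i$ has columns $\mu_{i,p}$ and $M:=\blkdiag(M_1,\dots,M_N)$, the input is
$u=Ms$. Non-interacting units follow
\begin{equation}\label{eq:lif}
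\dot z=-\Lambda z+g(\eta)-\Theta s,\qquad
g(\eta):=\col\bigl(g_1(\eta_1),\dots,g_N(\eta_N)\bigr),
\end{equation}
where $\Lambda\succeq0$ and $\Theta\succ0$ are the diagonal matrices of leakage
rates and thresholds. A unit fires when its state reaches its threshold, and is
thereby reset to zero. The drives encode the feedback through the
rate-equivalence condition
\begin{equation}\label{eq:rate}
M\Theta^{-1}g(\eta)=K\eta\qquad\text{for all }\eta .
\end{equation}

\section{Non-interacting Units: Decoupled Comparison and Guarantees}
\label{sec:main}

The following lemma makes no reference to the firing rule. It says that the
spikes need only match $K\eta$ up to a bounded signal and the derivative of a
bounded signal.

\begin{lemma}\label{lem:compare}
Let Assumptions~\ref{ass:graph}--\ref{ass:data} hold, and let $K$ be obtained
from solutions of \eqref{eq:lmi}. There is a constant $c$, depending only on
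$A,B,C,G,\widetilde R$ and $K$, with the following property. Let $\eta$ solve
\eqref{eq:network} on $[0,T)$, where $u=Ms$ has finitely many spikes in each
compact subinterval. Suppose that, on $[0,T)$,
\begin{equation}\label{eq:balance}
\dot v=K\eta-u-\ell,\qquad \|v\|\le b,\qquad\|\ell\|\le b
\end{equation}
for a constant $b$ and piecewise continuous signals $v$ and $\ell$. If
$T<\infty$, then $\eta$ is bounded. If $T=\infty$, then
$\limsup_{t\to\infty}\|F(y(t))\|\le cb$.
\end{lemma}

\begin{proof}
\emph{Stability.} Multiply \eqref{eq:lmi} by $\col(I,-\Gamma_i)$ on the right
and by its transpose on the left. This gives
\[
\Gamma_i^\top\Upsilon_i+\Upsilon_i^\top\Gamma_i
\prec D_iD_i^\top-\Delta_i\Delta_i^\top\preceq0 .
\]
Since $\Gamma_i^\top\Upsilon_i=\widetilde A_iP_i$ with
$\widetilde A_i:=A_{\eta i}+B_{\eta i}K_i$, each $\widetilde A_i$ is Hurwitz.
So is $\widetilde A:=A+BK+GC$, which is block triangular with diagonal blocks
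$\widetilde A_i$.

\emph{Frozen neighbors.} Define smooth reference trajectories on $[0,\infty)$
by
\begin{equation}\label{eq:frozen}
\dot\eta_i^\circ=\widetilde A_i\eta_i^\circ+w_i,\qquad
\eta^\circ(0)=\eta(0)+Bv(0),\qquad y^\circ:=C\eta^\circ .
\end{equation}
Because $\phi_{i,k}(\partial)w_i=0$, the signal
$\xi:=\phi_{i,k}(\partial)\eta_i^\circ$ solves $\dot\xi=\widetilde A_i\xi$ and
tends to zero. The compensator in \eqref{eq:frozen} is driven by
$S_i(y_i^\circ-y_i^\star)$. By \eqref{eq:companion}, the $k$th entry of this
vector is a fixed linear function of $\xi$, so it also tends to zero. This
holds for all $i$ and $k$, and $S_i$ is invertible. Hence
$y^\circ(t)\to y^\star$.

\emph{Comparison.} Let $\chi:=\eta+Bv-\eta^\circ$, so that $\chi(0)=0$. The
input $u$ cancels between \eqref{eq:network} and \eqref{eq:balance}. Thus
$\chi$ has no jumps, and
\[
\dot\chi=\widetilde A(\chi-Bv)-B\ell+G(y^\circ-y^\star).
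\]
Variation of constants gives
\begin{equation}\label{eq:voc}
\eta(t)-\eta^\circ(t)=-Bv(t)+\int_0^t\mathrm e^{\widetilde A\tau}
\bigl[G(y^\circ-y^\star)-\widetilde ABv-B\ell\bigr](t-\tau)\,d\tau .
\end{equation}
The bracket is bounded, and
$a:=\int_0^\infty\|\mathrm e^{\widetilde A\tau}\|\,d\tau$ is finite. So
$\eta-\eta^\circ$ is bounded, which settles the case $T<\infty$. If $T=\infty$,
the contribution of $y^\circ-y^\star$ to \eqref{eq:voc} tends to zero by
dominated convergence. Since
$F(y)=\widetilde RC(\eta-\eta^\circ)+\widetilde R(y^\circ-y^\star)$, the claim
holds with $c:=\|\widetilde RC\|\,\|B\|\,(1+a+a\|\widetilde A\|)$.
\end{proof}

The main theorem follows by multiplying \eqref{eq:lif} by $M\Theta^{-1}$ to
obtain \eqref{eq:balance}, and by integrating \eqref{eq:lif} to count the
spikes.

\begin{theorem}[{\citealp[Theorem~3.1]{wang}}]\label{thm:main}
Let Assumptions~\ref{ass:graph}--\ref{ass:data} hold, and let $K$ be obtained
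from solutions of \eqref{eq:lmi}. Let $g$ be continuous, nonnegative and
satisfy \eqref{eq:rate}, and let $0\le\Theta^{-1}z(0)<\mathbf 1$. Then the
closed loop \eqref{eq:network}, \eqref{eq:lif} with $u=Ms$ is forward complete
and Zeno-free. There is a finite $\delta_0$, independent of $\eta(0)$, $z(0)$
and $\omega(0)$, such that
\[
\limsup_{t\to\infty}\|F(y(t))\|\le\delta_0 .
\]
For every $\epsilon>\delta_0^2/(2\underline\alpha)$, the profile $y(t)$ is an
$\epsilon$-NE for all sufficiently large $t$.
\end{theorem}

\begin{proof}
Between spikes, first $\eta$ and then $z$ solve linear equations with
continuous forcing. After each firing instant, all units are strictly below
threshold. The solution therefore extends from one firing instant to the next,
and its maximal interval $[0,T)$ is bounded only if it contains infinitely many
spikes.

The resets and $g\ge0$ keep $r:=\Theta^{-1}z$ in the unit cube. Multiplying
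\eqref{eq:lif} by $M\Theta^{-1}$ and using \eqref{eq:rate} gives
\eqref{eq:balance} with
\[
v=Mr,\qquad \ell=M\Lambda r,\qquad
b=\max_{0\le\bar r\le\mathbf 1}\max\{\|M\bar r\|,\|M\Lambda\bar r\|\}.
\]
Let $q(t)$ list the numbers of spikes of the units in $[0,t]$. Integrating
\eqref{eq:lif} and using $z\ge0$ yields
\[
\Theta q(t)\le z(0)+\int_0^tg(\eta(\tau))\,d\tau .
\]
If $T$ were finite, Lemma~\ref{lem:compare} would bound $\eta$, and hence $q$,
on $[0,T)$, a contradiction. So $T=\infty$, and the solution is Zeno-free. The
lemma now gives the ultimate bound with $\delta_0:=cb$, and \eqref{eq:regret}
gives the last assertion.
\end{proof}

\begin{remark}
\citet{wang} also assume weak connectivity, stabilizability, a
transmission-zero condition, full row rank of $Z_i$, local Lipschitz continuity
of $g$, and that no $E_i$ has a stable eigenvalue. None of these is invoked
above, although some, such as stabilizability and the rank condition, are
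necessary for \eqref{eq:lmi} to be feasible. The exosystems may differ between
agents and may have unbounded solutions.
\end{remark}

\begin{remark}
The original statement asks only for a finite $\delta_0$, and we chose $c$ for
brevity. Freezing the neighbors loses no accuracy. Indeed, with
$E_0:=-\widetilde ABM-BM\Lambda$, formula \eqref{eq:voc} says that
\[
F(y(t))=\widetilde RC\Bigl(\int_0^t\mathrm e^{\widetilde A\tau}
E_0r(t-\tau)\,d\tau-BMr(t)\Bigr)+o(1).
\]
Up to a vanishing term, this is the response of system (43) of \citet{wang}.
The particular constant computed in their proof is another estimate of the same
expression. Like theirs, our constant depends on the true plant matrices.
\end{remark}

\section{Connected Units: Cascade Termination and Guarantees}
\label{sec:connected}

The second architecture of \citet{wang}, adapted from
\citet[Section~III-C]{eilers}, replaces \eqref{eq:lif} by
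\begin{equation}\label{eq:connected}
\dot z_i=-\lambda_iz_i+M_i^\top K_i\eta_i-M_i^\top M_is_i,\qquad z_i(0)=0,
\end{equation}
with scalars $\lambda_i\ge0$. Unit $p$ is \emph{active} if
$z_{i,p}\ge\|\mu_{i,p}\|^2$. As long as there are active units, one of them is
selected and fires, with no time elapsing. Such a sequence of spikes is a
\emph{cascade}. The selection is arbitrary, and the flow resumes once no unit
is active.

\begin{assumption}\label{ass:cone}
For each $i$, the columns of $M_i$ are nonzero, and every vector of
$\mathbb R^{m_i}$ is a nonnegative combination of them.
\end{assumption}

Under this assumption the polyhedron
\[
\mathcal V_i:=\{\bar v\in\mathbb R^{m_i}:
\mu_{i,p}^\top\bar v\le\|\mu_{i,p}\|^2\text{ for all }p\}
\]
is bounded. Indeed, every linear functional is a nonnegative combination of the
$\mu_{i,p}^\top$, so it is bounded above on $\mathcal V_i$. Let
$\rho_i:=\max_{\bar v\in\mathcal V_i}\|\bar v\|$.

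\begin{theorem}\label{thm:connected}
Let Assumptions~\ref{ass:graph}--\ref{ass:data} and~\ref{ass:cone} hold, and
let $K$ be obtained from solutions of \eqref{eq:lmi}. Consider
\eqref{eq:network}, \eqref{eq:connected} with $u=Ms$. For any selection of
active units, every cascade is finite, and the solution is forward complete and
Zeno-free. There is a finite $\delta_c$, independent of $\eta(0)$, $\omega(0)$
and the selection, such that $\limsup_{t\to\infty}\|F(y(t))\|\le\delta_c$. For
every $\epsilon>\delta_c^2/(2\underline\alpha)$, the profile $y(t)$ is an
$\epsilon$-NE for all sufficiently large $t$.
\end{theorem}

\begin{proof}
Define $v_i$ by
\begin{equation}\label{eq:v}
\dot v_i=K_i\eta_i-M_is_i-\lambda_iv_i,\qquad v_i(0)=0 .
\end{equation}
Then $z_i=M_i^\top v_i$, since both sides have the same initial value, flow
equation and jumps. Unit $p$ thus fires only when
$\mu_{i,p}^\top v_i\ge\|\mu_{i,p}\|^2$. Its spike replaces $v_i$ by
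$v_i-\mu_{i,p}$, and
\begin{equation}\label{eq:descent}
\|v_i-\mu_{i,p}\|^2\le\|v_i\|^2-\|\mu_{i,p}\|^2 .
\end{equation}
Hence every cascade terminates, leaving all units strictly below threshold. As
before, the maximal interval $[0,T)$ is bounded only if it contains infinitely
many spikes.

Outside cascades we have $v_i\in\mathcal V_i$. So \eqref{eq:v} is an instance
of \eqref{eq:balance}, with $\ell_i=\lambda_iv_i$ and
$b=\max\{1,\lambda_1,\dots,\lambda_N\}(\sum_i\rho_i^2)^{1/2}$. Along flows,
$\partial\|v_i\|^2\le2\rho_i\|K_i\eta_i\|$. By \eqref{eq:descent}, the total
number $\bar q_i(t)$ of spikes of agent $i$ in $[0,t]$ therefore satisfies
\begin{equation}\label{eq:count}
\bar q_i(t)\,\min_p\|\mu_{i,p}\|^2
\le2\rho_i\int_0^t\|K_i\eta_i(\tau)\|\,d\tau .
\end{equation}
If $T$ were finite, Lemma~\ref{lem:compare} would bound the right side on
$[0,T)$, a contradiction. So $T=\infty$, and the solution is Zeno-free. The
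lemma and \eqref{eq:regret} finish the proof, with $\delta_c:=cb$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:connected} contains Theorem~4.1 of \citet{wang}. Their
Assumption~4.1 requires in addition that cascades be finite and that event
times not accumulate while $\eta$ is bounded. Inequalities \eqref{eq:descent}
and \eqref{eq:count} show that both requirements follow from the other
hypotheses.
\end{remark}

\section{Example: The Spacecraft Formation}\label{sec:example}

The formation simulated by \citet[Section~5]{wang} has seven agents, leakage
rate $0.2$ and impulse scale $\gamma$. Its internal models are already in
companion form, with $\phi_{i,k}(\partial)=\partial(\partial^2+n^2)$, where $n$
is the orbital mean motion.

The non-interacting design uses $M_i=\gamma[\,I_2\ \ {-I_2}\,]$. Then
$v_i\in[-\gamma,\gamma]^2$, and Theorem~\ref{thm:main} holds with
$\delta_0=\sqrt{14}\,c\gamma$.

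The connected design uses the directions $\gamma(1,0)$, $\gamma(0,1)$ and
$\gamma(-1,-1)$. Here $\mathcal V_i$ is the triangle with vertices
$\gamma(1,1)$, $\gamma(1,-3)$ and $\gamma(-3,1)$, so $\rho_i=\sqrt{10}\,\gamma$.
Theorem~\ref{thm:connected} holds with $\delta_c=\sqrt{70}\,c\gamma$, for the
same $c$. Whatever the order of firing, agent $i$ emits at most
$(2\sqrt{10}/\gamma)\int_0^t\|K_i\eta_i\|\,d\tau$ spikes by time $t$.

\section{Conclusions}\label{sec:end}

On an acyclic graph, both guarantees of \citet{wang} follow from one comparison
with isolated agents whose neighbors are frozen at the NE. A neuronal
architecture enters only through the balance equation \eqref{eq:balance} and a
count of its spikes. For the connected units \eqref{eq:connected} with nonzero,
positively spanning directions, this count also removes the hypotheses on
cascades and event accumulation. Gain synthesis on graphs with cycles, and an
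accuracy bound computable from the data alone, are not addressed here.

\begin{thebibliography}{99}

\bibitem[Bisoffi et~al.(2022)]{bisoffi}
A.~Bisoffi, C.~De~Persis, and P.~Tesi.
Data-driven control via Petersen's lemma.
\emph{Automatica}, 145:110537, 2022.

\bibitem[Boerlin et~al.(2013)]{boerlin}
M.~Boerlin, C.~K. Machens, and S.~Den\`eve.
Predictive coding of dynamical variables in balanced spiking networks.
\emph{PLoS Computational Biology}, 9(11):e1003258, 2013.

\bibitem[Calaim et~al.(2022)]{calaim}
N.~Calaim, F.~A. Dehmelt, P.~J. Gon\c{c}alves, and C.~K. Machens.
The geometry of robustness in spiking neural networks.
\emph{eLife}, 11:e73276, 2022.

\bibitem[Davison(1976)]{davison}
E.~J. Davison.
The robust control of a servomechanism problem for linear time-invariant
multivariable systems.
\emph{IEEE Transactions on Automatic Control}, 21(1):25--34, 1976.

\bibitem[Eilers and Pfister(2026)]{eilerspfister}
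L.~Eilers and J.-P. Pfister.
Stability analysis of nonlinear spiking control systems.
arXiv:2612.27257, 2026.

\bibitem[Eilers et~al.(2025)]{eilers}
L.~Eilers, J.~Stapmanns, C.~Dias, and J.-P. Pfister.
On the stability of event-based control with neuronal dynamics.
arXiv:2511.18015, 2025.

\bibitem[Franklin et~al.(2015)]{franklin}
G.~F. Franklin, J.~D. Powell, and A.~Emami-Naeini.
\emph{Feedback Control of Dynamic Systems}. Pearson, 7th edition, 2015.

\bibitem[Guo and De~Persis(2021)]{guo}
M.~Guo and C.~De~Persis.
Linear quadratic network games with dynamic players: Stabilization and output
convergence to Nash equilibrium.
\emph{Automatica}, 130:109711, 2021.
Numbering follows the preprint arXiv:1912.00383.

\bibitem[Huang(2004)]{huang}
J.~Huang.
\emph{Nonlinear Output Regulation: Theory and Applications}. SIAM, 2004.

\bibitem[Petri et~al.(2025)]{petri}
E.~Petri, K.~J.~A. Scheres, E.~Steur, and W.~P.~M.~H. Heemels.
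Emulation-based neuromorphic control for the stabilization of LTI systems.
arXiv:2511.11875, 2025.

\bibitem[Wang et~al.(2026a)]{wangrobust}
L.~Wang, Y.~Li, W.~Liu, Y.~Wei, G.~Wang, and L.~Xie.
Robust data-driven Nash equilibrium seeking under partial-decision information.
arXiv:2606.23011, 2026.

\bibitem[Wang et~al.(2026b)]{wang}
L.~Wang, W.~Xiao, Y.~Wei, B.~Xin, K.~You, and G.~Wang.
Data-driven spiking control for distributed $\epsilon$-Nash equilibrium seeking.
arXiv:2609.13663, 2026.

\end{thebibliography}
\end{document}
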